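\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Technical Report: Tight Worst-Case Bounds on the Capacity Lost to Multiple Service Frequency Constraints in Planar Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Streaming and monitoring applications need wireless links to be served regularly.
A service frequency constraint requires link $i$ to transmit at least once in every frame of $\delta_i$ slots.
The load $\rho$ of the constraints is the fraction of time needed to give each link the average rate $1/\delta_i$.
This paper determines how much capacity such constraints can cost in single-hop networks in the plane, under the disk or protocol interference model with arbitrary ranges.
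With $N$ links and $L$ distinct frame lengths, the worst-case relative loss of the capacity region is
$\Theta(\min\{1,\ \rho\log L,\ \rho\log\log\log N\})$, where each logarithm is taken to be at least one.
The best earlier bound in terms of $N$ that we know of is $O(\rho\log N)$.
We first give a policy that attains the new bound by interleaving maximum weight scheduling with a periodic template computed in polynomial time.
We then prove the matching lower bound for all policies.
It shows that no positive constant load guarantees that the constraints can be met.
Finally, we show that the cost is larger outside the plane: the overhead is $\Theta(\log\log N)$ for conflict graphs of bounded inductive independence, and nearly logarithmic for perfect graphs.
\end{abstract}

\section{Introduction}
Wireless networks carry a growing amount of video, voice and sensor traffic.
A high average rate is of little use to such a flow if the service comes in bursts separated by long pauses.
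The tolerable pause also differs widely from one application to another.
Zheng, Cai, Li and Gao \cite{zheng} modeled this with \emph{service frequency constraints}: each link $i$ has its own frame length $\delta_i$ and must be scheduled in every one of its frames.
They asked when the constraints can be met and how much they shrink the capacity region.
Their analysis covers collocated networks, where one link transmits at a time.
For networks with spatial reuse they report simulations.

The natural benchmark is the \emph{load} $\rho$, the fraction of time needed to serve every link at rate $1/\delta_i$ if timing did not matter.
In a collocated network, the constraints can be met whenever $\rho\le1$ \cite{zheng}, and they occupy only a fraction $\rho$ of the slots.
For links in the plane with one common frame length, greedy coloring gives the same conclusion up to a constant factor.

Multiple frame lengths are harder.
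Each location sees its own mixture of them, so a fixed division of time among the frame lengths can waste a large factor.
On the other hand, if all links share the same slots, the neighbors of a link may happen to fill one of its frames, even though they transmit very rarely.
For arbitrary interference an overhead of $O(\log N)$ suffices \cite{cicerone,mendoza}, where $N$ is the number of links.
We know of no better bound in terms of $N$ for links in the plane with unequal ranges.

This paper finds the exact order of the overhead in the plane.
Write $\lg x=\max\{1,\log_2x\}$, let $L$ be the number of distinct frame lengths, and put
\begin{equation}\label{eq:gamma}
\Gamma=\min\{\lg L,\ \lg\lg\lg N\}.
\end{equation}
The contributions are as follows.
The first two concern single-hop networks in the plane under the disk model, or under the protocol model with a fixed guard parameter.
\begin{itemize}
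\item We design a policy that meets every constraint when $\rho\Gamma$ is below a constant, and gives up only a fraction $O(\rho\Gamma)$ of the capacity region (Theorem~\ref{th:upper}).
It does not use the arrival rates.
In the disk model it runs in polynomial time, at the price of an arbitrarily small fixed additional loss.
\item We prove that no policy does better in the worst case, for every $N\ge2$, $L\ge1$ and $\rho\le1$, up to a constant factor (Theorem~\ref{th:main}).
In particular, the load that guarantees feasibility for $N$ links is $\Theta(1/\lg\lg\lg N)$.
\item We show that the result depends on the planar geometry (Theorem~\ref{th:other}).
For conflict graphs of bounded inductive independence, the tight overhead is $\min\{L,\lg\lg N\}$.
Linear growth in $L$ already occurs for balls in $\R^4$.
For perfect conflict graphs the overhead can be $\Omega(\lg N/\lg\lg N)$.
\end{itemize}

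Section II reviews earlier work, and Section III sets up the model.
Section IV presents and analyzes the policy.
Section V proves the lower bound and treats other interference models.
Section VI compares the bounds, and Section VII concludes.

\section{Related Works}
Maximum weight scheduling is throughput-optimal when there are no timing constraints \cite{tassiulas}, and approximate maximization retains a corresponding fraction of the capacity region \cite{lin}.
Li, Li and Eryilmaz \cite{lli} add the time since the last service to the weights.
This improves regularity on average but does not enforce prescribed frames.
The hard constraints studied here are those of \cite{zheng}.
Jones and Modiano \cite{jones} use bounds on inter-service times to guarantee end-to-end deadlines, and give a heuristic for meeting such bounds on a conflict graph.

If frames are replaced by sliding windows, the collocated problem is pinwheel scheduling, where load $5/6$ guarantees feasibility \cite{kawamura}.
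A constant load also suffices when the feasible sets are matchings \cite{biktairov} or the independent sets of a matroid \cite{mendoza}.
For interval conflict graphs with frame lengths that are powers of two, load one suffices \cite{daisy}.
For arbitrary set systems, an overhead of $O(\log N)$ follows from Cicerone \emph{et al.} \cite{cicerone}.
Mendoza-Cadena \emph{et al.} \cite{mendoza} obtain it deterministically and show that it is tight for that class.
Their lower bound is not geometric.

Several of our tools come from elsewhere.
Treating slow links separately, and using random placement, are ideas from \cite{cicerone,mendoza}.
Our coloring lemma rests on the planarity of Delaunay graphs of disks \cite{smorodinsky,keszegh} and on the sampling argument of Clarkson and Shor \cite{clarkson}.
Degeneracy colorings of this kind for a single depth appear in \cite{aloupis}; we need one coloring for many depths at once.
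Encoding a tree by nearly tangent disks is a technique from the study of indecomposable coverings \cite{ptt,pp}.
Our lower bounds accumulate waste over many scales, in the spirit of Robson's adversary for memory fragmentation \cite{robson}.

\section{Network Model and Preliminaries}
\subsection{Network Model}
A network consists of $N$ single-hop links, a conflict graph $G$ on them, and a positive integer $\delta_i$ for each link.
In slot $t=1,2,\dots$ a policy activates an independent set of $G$, with indicator vector $s[t]$.
A \emph{frame of length $T$} is a set of slots $\{aT+1,\dots,(a+1)T\}$ with an integer $a\ge0$.
Link $i$ must be activated in every frame of length $\delta_i$, whether or not its queue is empty.
The network is \emph{feasible} if some schedule does this for all links.

As in \cite{zheng}, backlog is measured in slots of service.
Queues start empty and follow
\[
Q_i[t+1]=\max\{Q_i[t]-s_i[t],0\}+A_i[t+1].
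\]
The nonnegative arrival vectors $A[t]$ are independent and identically distributed over time, with mean $\lambda$ and finite second moments.

\begin{definition}
A policy is \emph{stable} if it meets all service frequency constraints and
$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_i\E Q_i[t]<\infty$.
The \emph{capacity region} $\Lambda$ is the closure of the set of $\lambda$ such that every arrival process with mean $\lambda$ admits a stable policy.
\end{definition}

Without the constraints, the capacity region is the convex hull $\Lambda_0$ of the indicator vectors of independent sets \cite{tassiulas}.

\begin{definition}
The \emph{load} of a network is the least $\rho$ with $(1/\delta_1,\dots,1/\delta_N)\in\rho\Lambda_0$.
Its \emph{capacity loss} is $1-\sup\{\theta\in[0,1]:\theta\Lambda_0\subseteq\Lambda\}$, taken to be $1$ if $\Lambda$ is empty.
\end{definition}

We treat the usual geometric models together.
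All disks and balls are closed and have positive radius.

\begin{definition}
Fix $\gamma\in(0,1)$.
In a \emph{planar model}, each link has a disk in the plane, and every finite family of disks can occur.
The \emph{core} of a disk of radius $r$ is the concentric disk of radius $\gamma r$.
Two links do not conflict if their disks are disjoint.
They do conflict if the core of one disk lies in the other disk.
The model may decide the remaining pairs in any way.
\end{definition}

In the \emph{disk model}, links conflict exactly when their disks meet, and we may take $\gamma=1/2$.
In the \emph{protocol model} with guard parameter $\Delta>0$, the disk of a link is centered at its transmitter and has radius $1+\Delta$ times the link length.
Two links conflict if they share a node or if the disk of one contains the receiver of the other.
This is a planar model with $\gamma=1/(1+\Delta)$.
The conflict graph itself need not be a planar graph.

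\subsection{Preliminaries}
Suppose that the links are ordered, and let $\Nb(i)$ consist of $i$ and its earlier neighbors.
Put
\[
\mu=\max_i\sum_{j\in\Nb(i)}\frac1{\delta_j}.
\]
A graph has \emph{inductive independence at most $\kappa$} if, in some order, no $\Nb(i)$ contains an independent set of size more than $\kappa$ \cite{ye}.
The graphs with $\kappa=1$ are the chordal graphs.
Disks and balls are always ordered by nonincreasing radius.
The \emph{depth} of a point in a family of balls is the number of balls that contain it.

\begin{lemma}\label{le:load}
\begin{enumerate}
\item[(a)] In any order, $\rho\le\mu$. In an order witnessing inductive independence at most $\kappa$, also $\mu\le\kappa\rho$.
\item[(b)] Suppose that balls in $\R^d$ have nonnegative weights, and the balls containing any one point weigh at most $m$ in total.
Then, in their intersection graph, every $\Nb(i)$ weighs at most $3^dm$.
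In particular, the inductive independence is at most $3^d$.
\item[(c)] In a planar model, let $\rho$ be the load, and compute $\mu$ in the intersection graph of the disks.
Then $\mu\le81\rho/(1-\gamma)^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Give each link $i$ in turn a finite union of intervals in $[0,\mu)$, of total length $1/\delta_i$, that avoids the sets of its earlier neighbors.
A uniform point of $[0,\mu)$ then selects an independent set containing $i$ with probability $1/(\mu\delta_i)$.
Hence $\rho\le\mu$.
The second claim holds because $\sum_{j\in\Nb(i)}x_j\le\kappa$ for all $x\in\Lambda_0$.

(b) Let ball $i$ have radius $r$.
Shrink each ball of $\Nb(i)$ to radius $r$, toward a point that it shares with ball $i$.
The shrunken balls lie in one ball of radius $3r$ and cover each point with weight at most $m$.
Now compare volumes.

(c) Write the center of a disk $i$ that contains a point $z$ as $z+r_iv_i$, where $r_i$ is its radius and $|v_i|\le1$.
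Suppose that $r_i\le r_j$ and $|v_i-v_j|\le1-\gamma$.
The core of $i$ lies in the disk with center $z+r_iv_j$ and radius $r_i$, which lies in disk $j$.
So $i$ and $j$ conflict.
The unit disk holds at most $9/(1-\gamma)^2$ points at mutual distances greater than $1-\gamma$.
This therefore bounds every depth in an independent set of $G$.
By (b), such a set has at most $81/(1-\gamma)^2$ members in $\Nb(i)$, and the claim follows as in (a).
\end{IEEEproof}

We use the following known result; see \cite{smorodinsky} and \cite[Theorem 16]{keszegh}.

\begin{theorem}\label{th:del}
Given $n$ disks, join two of them if some point lies in these two and in no other.
The resulting graph is planar, and so has at most $3n$ edges.
\end{theorem}

Coincident disks are allowed, since a small generic increase of the radii destroys no edge.

\section{Depth-Balanced Maximum Weight Scheduling Policy}
The policy reserves evenly spaced slots for the constraints and uses the others for maximum weight scheduling.
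The main task is to fill the reserved slots.
We spread the links of each frame length over time so that, at every point of the plane, they take a share roughly proportional to their depth at that point.
These shares can then be added over all frame lengths.
We call the policy \emph{Depth-Balanced Maximum Weight} (DBMW).

\subsection{Balanced Coloring of Disks}
\begin{lemma}\label{le:color}
Let $q\ge1$ and $h\ge0$ be integers, and put $\beta=18(h+1)$.
Consider a finite family of disks in which every point $z$ has depth $n(z)\le2^hq$.
The disks can be colored with $q$ colors, in time polynomial in $q$, $h$ and the size of the family, so that every point $z$ lies in at most
$\beta\,(1+2n(z)/q)$
disks of each color.
\end{lemma}
\begin{IEEEproof}
For $j=0,\dots,h$, let the graph $G_j$ join two disks if they share a point of depth at most $k_j=2^jq$.
Depth always refers to the whole family.

We claim that every nonempty subfamily $Y$ spans fewer than $9k_j|Y|$ edges of $G_j$.
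If $k_j=1$, there are no edges.
Otherwise keep each disk of $Y$ independently with probability $1/k_j$.
Fix an edge and a point that witnesses it.
With probability at least $k_j^{-2}(1-1/k_j)^{k_j-2}\ge1/(ek_j^2)$, the two ends are kept and no other disk containing that point is kept.
By Theorem~\ref{th:del}, the expected number of edges for which this happens is at most $3|Y|/k_j$.
The claim follows since $3e<9$.

Summing over $j$, we see that every nonempty $Y$ contains a disk $v$ with
\begin{equation}\label{eq:deg}
\sum_{j=0}^h\frac{\deg_{G_j[Y]}(v)}{2^jq}<\beta .
\end{equation}
Remove such disks one at a time, and color them in the reverse order.
When $v$ is reached, forbid a color if, for some $j$, it already appears on at least $\beta2^j$ neighbors of $v$ in $G_j$.
By \eqref{eq:deg}, fewer than $q$ colors are forbidden.
Give $v$ any other color.

For a point $z$, take the least $j$ with $n(z)\le2^jq$.
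Then $2^j\le1+2n(z)/q$.
The disks containing $z$ form a clique of $G_j$, so at most $\beta2^j$ of them receive any one color.
Finally, the graphs $G_j$ can be read from the arrangement of the boundary circles, which has polynomial size.
\end{IEEEproof}

\subsection{DBMW Scheduling Policy}
In a planar model, let $H$ be the intersection graph of the disks.
Its independent sets are independent in $G$.
For any other network, let $H=G$ with a given order.
In this section $\Nb(i)$ and $\mu$ refer to $H$.
The first two phases below are run once.

\emph{Phase 1: Classification.}
Let $p_i$ be the least power of two that is at least $\min\{2\mu\delta_i,2N\}$.
Since $\mu\delta_i\ge1$ and $1/p_i\le1/(2\mu\delta_i)+1/(2N)$, we have
\begin{equation}\label{eq:p}
p_i\le4\mu\delta_i,\qquad p_i\le4N,\qquad\sum_{j\in\Nb(i)}\frac1{p_j}\le1 .
\end{equation}
Links with equal $p_i$ form a \emph{class}.
Let $b_0$ be the least power of two that is at least $\log_2(4N^2)$.
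A link is \emph{slow} if $p_i\ge b_0$.
The remaining links form at most
\[
R=\min\{L,\log_2b_0\}=O(\min\{L,\lg\lg N\})
\]
classes.
Put $h=\lceil\log_2R\rceil$, so that $h+1=O(\Gamma)$.
A remaining link is \emph{fast} if $p_i<2^h$ and \emph{medium} otherwise.

\emph{Phase 2: Template.}
A \emph{template of stretch $K$} for a set of links is a periodic sequence of independent sets of $H$ in which each of these links $i$ occurs among any $Kp_i$ consecutive entries.
Here $K$ is a positive integer.
Build a template for all links by Lemma~\ref{le:template} below, and put $M=\lfloor1/(4K\mu)\rfloor$.
The policy applies when $M\ge1$.

\emph{Phase 3: Scheduling.}
In each slot divisible by $M$, activate the next entry of the template.
In every other slot, activate an independent set of $G$ whose total queue length is at least $1-\varepsilon$ times the maximum.
Here $\varepsilon\in[0,1)$ is a parameter.

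\subsection{Performance of DBMW in Planar Networks}
Lemmas~\ref{le:round} and~\ref{le:template} bound the stretch, and Lemma~\ref{le:stable} turns this into stability.

Let $b$ be a power of two, and let $X$ be a set of links with $p_i\ge b$.
Give each $i\in X$ an \emph{offset} $o_i$ modulo $p_i/b$.
\emph{Round} $t$ is the set $X_t=\{i\in X:t\equiv o_i \pmod{p_i/b}\}$.

\begin{lemma}\label{le:round}
If $m$ is a positive integer and $|\Nb(i)\cap X_t|\le mb$ for all $i$ and $t$, then $X$ has a template of stretch $2m$.
\end{lemma}
\begin{IEEEproof}
Greedy coloring in the given order splits each round into $mb$ independent sets, some possibly empty.
List these sets round after round.
Any $(p_i/b+1)mb\le2mp_i$ consecutive entries include $p_i/b$ complete consecutive rounds, and one of those rounds contains $i$.
\end{IEEEproof}

\begin{lemma}\label{le:template}
Every network has a template of stretch $4R+12$ for all its links.
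In a planar model there is one of stretch $O(\Gamma)$.
Both can be computed deterministically in polynomial time.
\end{lemma}
\begin{IEEEproof}
Taking entries from $g$ templates in rotation gives a template for all their links, with at most $g$ times the largest stretch.
We construct the pieces separately.

\emph{One class.}
For the class with value $p$, use $b=p$.
By \eqref{eq:p}, Lemma~\ref{le:round} applies with $m=1$, so the stretch is $2$.

\emph{Slow links.}
Use $b=b_0$ and independent uniform offsets, and let $Z_{it}=|\Nb(i)\cap X_t|$.
By \eqref{eq:p},
\[
\E\,2^{Z_{it}}=\prod_{j\in\Nb(i)\cap X}\Bigl(1+\frac{b_0}{p_j}\Bigr)\le e^{b_0}.
\]
The rounds have period at most $4N$, so there are at most $4N^2\le2^{b_0}$ pairs $(i,t)$ to consider.
Thus $\E\sum_{i,t}2^{Z_{it}}\le2^{3b_0}$.
Fix the offsets one at a time without increasing the conditional expectation of this sum, which is an explicit sum of products.
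At the end every $Z_{it}\le3b_0$, so the stretch is $6$.

The other classes, taken in rotation, have stretch $2R$.
Alternating them with the slow links gives stretch $2\max\{2R,6\}\le4R+12$.
This proves the first claim.

\emph{Medium links in the plane.}
Use $b=2^h\ge R$.
Let $n_p(z)$ be the depth of a point $z$ in the class with value $p$.
The disks containing $z$ all belong to $\Nb(i)$ for the last such disk $i$.
Hence $\sum_pn_p(z)/p\le1$, and in particular $n_p(z)\le p$.
Apply Lemma~\ref{le:color} to each medium class with $q=p/b$, and use the colors as offsets.
A round contains one color from each medium class.
The depth of $z$ in a round is therefore at most
\[
\sum_{p\text{ medium}}\beta\Bigl(1+\frac{2b\,n_p(z)}p\Bigr)\le\beta(R+2b)\le3\beta b .
\]
By Lemma~\ref{le:load}(b), Lemma~\ref{le:round} applies with $m=27\beta$, so the stretch is $54\beta$.

There are at most $h$ fast classes, and in rotation they have stretch at most $2h$.
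Rotating among the fast, medium and slow links gives stretch $162\beta=O(\Gamma)$.
Each piece has polynomial period and is stored separately.
\end{IEEEproof}

\begin{lemma}\label{le:stable}
Suppose that each link $i$ occurs among any $g_i$ consecutive entries of the template, and that $M\ge1$ is an integer with $Mg_i\le\delta_i$ for all $i$.
Then Phase 3 serves $i$ in any $\delta_i$ consecutive slots.
It is stable for all $\lambda\in\theta\Lambda_0$ with $0\le\theta<(1-\varepsilon)(1-1/M)$.
\end{lemma}
\begin{IEEEproof}
Any $Mg_i$ consecutive slots use $g_i$ consecutive entries, which proves the first claim.

For the second, let $V_t=\frac12\E\sum_iQ_i[t]^2$ and $W_t=\E\max_{x\in\Lambda_0}\langle Q[t],x\rangle$.
Squaring the queue recursion gives
\[
V_{t+1}-V_t\le B+\E\langle Q[t],\lambda-s[t]\rangle
\]
for a constant $B$.
The right side is at most $B+\theta W_t$ in a template slot, and at most $B+(\theta-1+\varepsilon)W_t$ in any other slot.
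Also $|W_{t+1}-W_t|\le N+\sum_i\lambda_i$.
Summing over $M$ consecutive slots gives
\[
V_{t+M}-V_t\le B'-M\bigl[(1-\varepsilon)(1-1/M)-\theta\bigr]W_t
\]
for a constant $B'$.
Summing over $t$ shows that the time averages of $W_t$ are bounded.
Finally $\sum_i\E Q_i[t]\le NW_t$.
\end{IEEEproof}

\begin{theorem}\label{th:upper}
For each planar model there is a constant $c$, depending only on $\gamma$, such that the following holds whenever $c\rho\Gamma\le1$.
DBMW serves every link $i$ in any $\delta_i$ consecutive slots, and it is stable for all $\lambda\in\theta\Lambda_0$ with
\[
0\le\theta<(1-\varepsilon)(1-c\rho\Gamma).
\]
Phases 1 and 2 take polynomial time.
In the disk model with fixed $\varepsilon>0$, so does each slot of Phase 3.
\end{theorem}
\begin{IEEEproof}
By Lemmas~\ref{le:load}(c) and~\ref{le:template}, we can choose $c$ so that $8K\mu\le c\rho\Gamma$.
Then $M\ge2$ and $1/M\le8K\mu\le c\rho\Gamma$.
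By \eqref{eq:p}, $MKp_i\le\delta_i$, so Lemma~\ref{le:stable} applies.
For fixed $\varepsilon>0$, a set of pairwise disjoint disks with at least $1-\varepsilon$ times the maximum weight can be found in polynomial time, given the disks \cite{erlebach}.
\end{IEEEproof}

\section{Discussion}
Part A shows that the factor $\Gamma$ cannot be avoided by any policy.
Part B considers other interference models.

\subsection{Decrease in Capacity Region}
A slot is \emph{busy} if some link is active in it.
For a positive integer $M$, a network is \emph{$M$-busy} if there is a $T$ such that every schedule meeting the constraints has more than $T/M$ busy slots in every frame of length $T$.
A $1$-busy network is infeasible.

\begin{lemma}\label{le:block}
Add to an $M$-busy network a link that conflicts with all others, and give it one of the existing frame lengths.
The load at most doubles, and the new network has capacity loss at least $1/M$.
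\end{lemma}
\begin{IEEEproof}
Call the new link $0$.
It increases the load by at most $1/\delta_0$, and the old load was at least $1/\delta_0$.
In any schedule that meets the constraints, link $0$ receives at most $(1-1/M)t+T$ of the first $t$ slots.
Its expected queue thus grows linearly if $\lambda_0>1-1/M$.
But the unit vector of link $0$ belongs to $\Lambda_0$.
\end{IEEEproof}

We now construct $M$-busy networks of load $O(1/(MC))$ for any integer $C\ge2$.
Write $[C]=\{1,\dots,C\}$.
In the next definition, the color of a ball stands for the part of a frame in which it transmits.

\begin{definition}
A \emph{$(C,n,\eta)$-gadget} is a family of balls in which every point has depth at most $n$, together with a set of \emph{marked points} that lie on no boundary.
There are at most $C^{n+2}$ balls and marked points in all.
For every coloring of the balls by $[C]$, there must be marked points $z_1,\dots,z_C$, not necessarily distinct, such that
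\begin{enumerate}
\item[(i)] for each $c$, at least half of the balls containing $z_c$ have color $c$;
\item[(ii)] the depths of $z_1,\dots,z_C$ sum to at least $\eta n$.
\end{enumerate}
A point of depth zero satisfies (i).
\end{definition}

\begin{lemma}\label{le:gadget}
For all $C\ge2$, $n\ge1$ and $\gamma\in(0,1)$, there is a $(C,n,2^{-C})$-gadget in the plane in which, whenever two disks meet, the core of one lies in the other.
\end{lemma}
\begin{IEEEproof}
Appendix A constructs a disk $D_\sigma$ for each word $\sigma$ over $[C]$ of length less than $n$, and a point $z_{\omega,c}$ for each word $\omega$ of length $n$ and each $c\in[C]$.
Write $\omega|j$ for the prefix of $\omega$ of length $j$.
The construction has two properties.
\begin{enumerate}
\item[(P1)] If neither of $\sigma,\tau$ is a prefix of the other, then $D_\sigma$ and $D_\tau$ are disjoint.
If $\sigma$ is a prefix of $\tau$, then the core of $D_\tau$ lies in $D_\sigma$.
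\item[(P2)] The point $z_{\omega,c}$ lies on no boundary.
The disks containing it are exactly the $D_{\omega|j}$ with $0\le j<n$ and $\omega_{j+1}\le c$.
\end{enumerate}
Mark these points and one point outside all disks.
There are at most $(C^n-1)+C^{n+1}+1\le C^{n+2}$ objects, and all depths are at most $n$ by (P1).

Given a coloring, define $\omega$ letter by letter: $\omega_{j+1}$ is the color of $D_{\omega|j}$.
Let $m_c$ be the number of letters of $\omega$ that are at most $c$, so $m_0=0$ and $m_C=n$.
By (P2), $z_{\omega,c}$ lies in $m_c$ disks, of which $m_c-m_{c-1}$ have color $c$.
Take the least $c$ with $m_c\ge2^{c-C}n$.
Then $m_{c-1}<2^{c-1-C}n\le m_c/2$.
Use $z_{\omega,c}$ for this color, and the outside point for all other colors.
\end{IEEEproof}

One gadget forces only a small amount of bunching in time.
The next lemma accumulates it over many frame lengths while keeping the load small.

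\begin{lemma}\label{le:amplify}
Let $C\ge2$, and suppose that $(C,n,\eta)$-gadgets exist in $\R^d$ for every $n\ge1$.
Put $J=\lfloor4C/\eta\rfloor+1$.
For every integer $M\ge1$ there is an $M$-busy network whose conflict graph is an intersection graph of balls in $\R^d$.
It has at most $J$ frame lengths, at most $C^{2C^J}$ links, and load at most $5\cdot3^d/(MC)$.
\end{lemma}
\begin{IEEEproof}
\emph{Construction.}
Put $T_k=MC^{J-k+1}$ for $1\le k\le J+1$ and $n_k=C^{J-k}$ for $1\le k\le J$.
Then $n_k/T_k=1/(MC)$.
We use auxiliary balls, called \emph{pockets}, which are not links.
Start with one pocket of level $0$.

For $k=1,\dots,J$, do the following in each pocket of level $k-1$.
Place a scaled copy of a $(C,n_k,\eta)$-gadget in its interior, and make the balls of the copy links with frame length $T_k$.
Around the marked points choose small pairwise disjoint balls inside the pocket, each contained in or disjoint from every ball of the copy.
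For such a small ball $P$, let $w(P)$ be the sum of $1/\delta_i$ over all links whose balls contain $P$.
Declare $P$ a pocket of level $k$ if
\begin{equation}\label{eq:pocket}
w(P)\le\frac4{MC}.
\end{equation}
The pocket of level $0$ has $w=0$.

\emph{Size and load.}
Step $k$ multiplies the total number of links and current pockets by at most $C^{n_k+2}$.
So there are at most $C^{C^J+2J}\le C^{2C^J}$ links.
Take a point covered by some link, and let $P$ be the pocket of highest level that contains it.
A link that covers the point either contains $P$ or belongs to the gadget placed in $P$.
The sum of $1/\delta_i$ over these links is therefore at most $4/(MC)+1/(MC)$.
Lemma~\ref{le:load}(a) and (b) give the bound on the load.

\emph{Busy slots.}
Fix a schedule that meets the constraints.
Let $P$ be a pocket or one of the small balls, and let $F$ be a frame.
Let $f(P,F)$ be the fraction of the slots of $F$ that are busy but in which no link containing $P$ is active.
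Define
\[
\Phi(P,F)=f(P,F)+\frac C4\,w(P)\ \ge\ 0 .
\]
Suppose that some frame of length $T_1$ has at most $T_1/M$ busy slots.
This frame and the pocket of level $0$ have $\Phi\le1/M$.

Let $1\le k\le J$, let $P$ be a pocket of level $k-1$, and let $F$ be a frame of length $T_k$ with $\Phi(P,F)\le1/M$.
Split $F$ into frames $F_1,\dots,F_C$ of length $T_{k+1}=T_k/C$.
Every link of the gadget in $P$ is active in $F$.
Choose one such slot for each link, and give the link color $c$ if that slot is in $F_c$.
Take the marked points $z_1,\dots,z_C$ for this coloring.
Let $d_c$ be the depth of $z_c$ in the gadget, and let $P_c$ be the small ball around $z_c$.

At least $d_c/2$ links of the gadget contain $P_c$ and have their chosen slot in $F_c$.
They conflict with one another and with all links containing $P$.
Their chosen slots are therefore distinct, and are counted in $f(P,F_c)$ but not in $f(P_c,F_c)$.
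Also $w(P_c)=w(P)+d_c/T_k$.
Hence
\[
\Phi(P_c,F_c)\le\Phi(P,F_c)-\frac{d_c}2\cdot\frac C{T_k}+\frac C4\cdot\frac{d_c}{T_k}
=\Phi(P,F_c)-\frac{Cd_c}{4T_k}.
\]
The average of $\Phi(P,F_c)$ over $c$ is $\Phi(P,F)$, and $\sum_cd_c\ge\eta n_k$.
So for some $c$,
\[
\Phi(P_c,F_c)\le\Phi(P,F)-\frac{\eta}{4MC}.
\]
In particular $\frac C4w(P_c)\le1/M$.
Thus $P_c$ satisfies \eqref{eq:pocket} and is a pocket of level $k$, and we can continue from $(P_c,F_c)$.
After $J>4C/\eta$ steps, $\Phi$ is negative.
This is a contradiction.
\end{IEEEproof}

Together with Section IV, these lemmas give the main result.

\begin{theorem}\label{th:main}
Fix a planar model.
For $N\ge2$ and $L\ge1$, consider all networks with at most $N$ links and at most $L$ distinct frame lengths, and let $\Gamma$ be as in \eqref{eq:gamma}.
\begin{enumerate}
\item[(a)] For $0<\rho\le1$, the supremum of the capacity loss over these networks with load at most $\rho$ is $\Theta(\min\{1,\rho\Gamma\})$.
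\item[(b)] The infimum of the load over the infeasible networks among them is $\Theta(1/\Gamma)$.
\end{enumerate}
The implied constants depend only on $\gamma$.
Both statements remain true if link $i$ must be served in any $\delta_i$ consecutive slots.
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{th:upper} with $\varepsilon=0$ gives the upper bound in (a) and the lower bound in (b).

For the converse, apply Lemma~\ref{le:amplify} to the gadgets of Lemma~\ref{le:gadget}.
Then add the link of Lemma~\ref{le:block}, with a disk that contains all the others.
Disks from different gadget copies are nested or disjoint.
So whenever two disks meet, the core of one lies in the other.
In every planar model, the conflict graph of this network is therefore its intersection graph.
The network has load at most $90/(MC)$ and capacity loss at least $1/M$, and it is infeasible if $M=1$.

It has at most $J=C2^{C+2}+1$ frame lengths and at most $N_C=C^{2C^J}+1$ links.
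Both $\lg J$ and $\lg\lg\lg N_C$ are $O(C)$.
Hence, if $\Gamma$ exceeds a suitable absolute constant, we can choose $C=\Theta(\Gamma)$ with $C\ge2$, $J\le L$ and $N_C\le N$.
Taking $M=1$ proves (b).
Taking $M=\lceil90/(\rho C)\rceil$ gives load at most $\rho$ and loss at least $\frac12\min\{1,\rho C/90\}$, which proves (a).

If $\Gamma$ is at most that constant, use two conflicting links with a common frame length $\delta$.
For $\delta=1$ they are infeasible and have load $2$.
For $\delta=\lceil2/\rho\rceil$ they have load at most $\rho$ and loss at least $1/\delta\ge\rho/3$.

Finally, DBMW meets the sliding-window constraints, and any schedule that meets them also meets the frame constraints.
\end{IEEEproof}

When $c\rho\Gamma\le1$, all networks in (a) are feasible by Theorem~\ref{th:upper}.
In that range the lower bound is a loss of throughput in networks whose constraints can be met.

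\subsection{Performance under Other Interference Models}
Say that a class of networks has \emph{overhead} $O(g)$, for a function $g=g(N,L)$, if the supremum in Theorem~\ref{th:main}(a), taken over that class, is $O(\min\{1,\rho g\})$.
Define overhead $\Omega(g)$ and $\Theta(g)$ in the same way.

\begin{theorem}\label{th:other}
\begin{enumerate}
\item[(a)] For fixed $\kappa\ge1$, conflict graphs of inductive independence at most $\kappa$ have overhead $\Theta(\min\{L,\lg\lg N\})$.
\item[(b)] For fixed $d\ge4$, intersection graphs of balls in $\R^d$ have overhead $O(\min\{L,\lg\lg N\})$ and $\Omega(\min\{L,\lg\lg N/\lg\lg\lg N\})$.
\item[(c)] Perfect conflict graphs have overhead $\Omega(\min\{L,\lg N/\lg\lg N\})$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Use the template of stretch $K=4R+12$ in the proof of Theorem~\ref{th:upper}.
The loss is at most $8K\mu\le8K\kappa\rho$.
For balls, $\kappa\le3^d$ by Lemma~\ref{le:load}(b).
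The lower bounds are proved in Appendix B.
\end{IEEEproof}

A perfect graph with a single frame length $\delta$ can be colored with $\rho\delta$ colors, so its constraints need only a fraction $\rho$ of the slots.
The overhead in (c) is thus caused by the differences between the frame lengths.

\section{Evaluation}
The comparison in this paper is analytical, and no simulations are reported.
Table~\ref{tab} lists the worst-case overhead when the number of frame lengths is unrestricted.
The last row follows by using the schedule of \cite[Theorem 5.4]{mendoza}, which has gaps $O(\rho\delta_i\lg N)$, as the template in Lemma~\ref{le:stable}.

\begin{table}[ht]
\centering
\caption{Worst-case overhead of service frequency constraints}\label{tab}
\begin{tabular}{lll}
\toprule
Interference & Lower bound & Upper bound\\
\midrule
Disk or protocol model in the plane & $\Omega(\lg\lg\lg N)$ & $O(\lg\lg\lg N)$\\
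Balls in $\R^d$, fixed $d\ge4$ & $\Omega(\lg\lg N/\lg\lg\lg N)$ & $O(\lg\lg N)$\\
Bounded inductive independence & $\Omega(\lg\lg N)$ & $O(\lg\lg N)$\\
Perfect conflict graphs & $\Omega(\lg N/\lg\lg N)$ & $O(\lg N)$\\
Arbitrary conflict graphs & as for perfect graphs & $O(\lg N)$ \cite{cicerone,mendoza}\\
\bottomrule
\end{tabular}
\end{table}

These bounds are asymptotic, and the constants in DBMW have not been optimized.
The planar lower bound uses very large networks with widely different ranges.
It rules out a universal constant, but does not describe typical deployments.

\section{Conclusion}
For single-hop networks in the plane under the disk or protocol model, service frequency constraints of load $\rho$ cost a worst-case fraction $\Theta(\min\{1,\rho\lg L,\rho\lg\lg\lg N\})$ of the capacity region.
DBMW attains this bound, and no policy improves on it by more than a constant factor.
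The case of balls in three dimensions remains open.
The results here place its overhead between $\lg\lg\lg N$ and $\lg\lg N$.

\section*{Appendix A}
We construct the disks and points used in Lemma~\ref{le:gadget}.
Put $a_n=10C/(1-\gamma)$ and $a_j=a_{j+1}^3$ for $j=n-1,\dots,0$.
For $j<n$,
\[
C\sum_{i=j+1}^na_i\le2Ca_{j+1}\le\frac{a_j}{10},\qquad a_{j+1}^2\le\frac{a_j}{20}.
\]
For a word $\sigma$ of length $j\le n$, let $x_\sigma=\sum_{i=1}^j\sigma_ia_{i-1}$.
For $j<n$ put
\[
D_\sigma=\{(x,y):(x-x_\sigma)^2\le y\,(a_j^2-y)\}.
\]
This is the disk of diameter $a_j^2$ that touches the $x$-axis from above at $x_\sigma$.
For $\omega$ of length $n$ and $c\in[C]$, put
$z_{\omega,c}=(x_\omega,(c+\frac12)^2)$.

If $\sigma$ has length $j$ and is a proper prefix of $\tau$, then
\begin{equation}\label{eq:offset}
\tau_{j+1}\le\frac{x_\tau-x_\sigma}{a_j}\le\tau_{j+1}+0.1 .
\end{equation}
If instead $\sigma$ and $\tau$ first differ in position $j+1$, then \eqref{eq:offset}, applied to their common prefix, gives
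\begin{equation}\label{eq:apart}
|x_\sigma-x_\tau|\ge0.9\,a_j>a_{j+1}^2 .
\end{equation}

\emph{Proof of (P1).}
If the words first differ in position $j+1$, both disks have radius at most $a_{j+1}^2/2$.
They are disjoint by \eqref{eq:apart}.
Now let $\sigma$, of length $j$, be a proper prefix of $\tau$, and let $(x,y)$ lie in the core of $D_\tau$.
Then $|x-x_\sigma|\le(C+0.1)a_j+a_{j+1}^2\le2Ca_j$, and $(1-\gamma)a_n^2/2\le y\le a_j^2/2$.
Hence
\[
y(a_j^2-y)\ge\tfrac14(1-\gamma)a_n^2a_j^2\ge25C^2a_j^2\ge(x-x_\sigma)^2,
\]
so $(x,y)\in D_\sigma$.

\emph{Proof of (P2).}
By \eqref{eq:apart}, the line $x=x_\omega$ misses $D_\sigma$ unless $\sigma$ is a prefix of $\omega$.
Let $\sigma=\omega|j$ with $j<n$.
At height $(c+\frac12)^2$, the half-width of $D_\sigma$ divided by $a_j$ is
\[
(c+\tfrac12)\sqrt{1-(c+\tfrac12)^2/a_j^2}.
\]
This lies between $c+0.4$ and $c+0.5$, because $a_j\ge(10C)^3$.
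By \eqref{eq:offset}, $z_{\omega,c}$ is in the interior of $D_\sigma$ if $\omega_{j+1}\le c$, and outside $D_\sigma$ if $\omega_{j+1}\ge c+1$. \hfill$\blacksquare$

\section*{Appendix B}
We prove the lower bounds of Theorem~\ref{th:other}.
For all integers $C\ge2$ and $M\ge1$, we build in each class an $M$-busy network with load $O(1/(MC))$ and $O(C)$ frame lengths.
Its number of links is $2^{2^{O(C)}}$ in (a), $2^{2^{O(C\lg C)}}$ in (b), and $2^{O(C\lg C)}$ in (c).
Chordal graphs, intersection graphs of balls and perfect graphs are each closed under adding a vertex adjacent to all others.
The bounds then follow from Lemma~\ref{le:block}, by choosing $C$ and $M$ as in the proof of Theorem~\ref{th:main}.

\emph{Part (a): chordal graphs.}
Put $J=4C+1$, $u=1/(MC)$, and $T_k=MC2^{J-k+1}$ for $1\le k\le J+1$.
For a set $P$ of links, let $w(P)=\sum_{i\in P}1/\delta_i$.
Start with the empty set as the only clique of level $0$.
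For $k=1,\dots,J$, extend each clique $P$ of level $k-1$ to a clique $P^+$ by adding new links with frame length $T_k$.
Add as many as the condition $w(P^+)\le u$ allows, and join them only to each other and to $P$.
Every subset of $P^+$ is a clique of level $k$.
Note that $w(P^+)\ge u-1/T_k\ge u/2$ and $|P^+|\le uT_1=2^J$.

In the order of creation, each $\Nb(i)$ is a clique of weight at most $u$.
So the graph is chordal, and its load is at most $u$ by Lemma~\ref{le:load}(a).
There are at most $2^{k2^J}$ cliques of level $k$, and hence $2^{2^{O(C)}}$ links.

Fix a schedule that meets the constraints.
Consider a clique $P$ and a frame $F$ such that every link of $P$ is active in $F$, and put
\[
\Phi(P,F)=\frac{\#\{\text{busy slots of }F\}-|P|}{|F|}+w(P)\ \ge\ 0 .
\]
Let $P$ have level $k-1$ and let $|F|=T_k$.
Each new link of $P^+$ is active in $F$ and has weight $1/|F|$, so $\Phi(P^+,F)=\Phi(P,F)$.
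Split $F$ into halves $F_1,F_2$, and partition $P^+$ into $P_1,P_2$ so that each link of $P_c$ is active in $F_c$.
The average of $\Phi(P_1,F_1)$ and $\Phi(P_2,F_2)$ is $\Phi(P,F)-w(P^+)/2$.
One of them is therefore at most $\Phi(P,F)-u/4$.
Start from the empty clique and any frame of length $T_1$, and repeat this step $J$ times.
Since $\Phi$ stays nonnegative, the busy fraction of that frame is at least $Ju/4>1/M$.

\emph{Part (b): balls.}
It suffices to treat $d=4$, since the same centers and radii give the same graph in any higher dimension.
By Lemma~\ref{le:amplify}, we need only a $(C,n,1)$-gadget in $\R^4$ for every $n$.
Use coordinates $(u,v,y,x)$, and put $\xi=1/(4C^2)$.
For a letter $a\in[C]$ and a word $\sigma$ of length $j$, define
\[
\phi_a(u,v)=\tfrac12-a^2+2au-v,\qquad g_\sigma=\sum_{i=1}^j\xi^i\phi_{\sigma_i},\qquad \Pi_\sigma=\{y\ge g_\sigma(u,v)\}.
\]
The value $\phi_a(c,c^2)=\frac12-(a-c)^2$ is $\frac12$ if $a=c$, and lies in $[-C^2,-\frac12]$ otherwise.
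For $\omega$ of length $n$ and $c\in[C]$, mark a point $z_{\omega,c}$ whose first three coordinates are $(c,c^2,g_\omega(c,c^2))$.
For $j<n$, the first term of the sum $\sum_{i>j}\xi^i\phi_{\omega_i}(c,c^2)$ is larger in absolute value than all the others together.
So, whatever its $x$-coordinate, $z_{\omega,c}$ is in the interior of the half-space $\Pi_{\omega|j}$ if $\omega_{j+1}=c$, and outside it otherwise.

Build a configuration for each word, starting with the longest words.
The configuration of a word $\omega$ of length $n$ consists of its $C$ marked points.
For a shorter word $\sigma$, translate the configurations of $\sigma1,\dots,\sigma C$ along the $x$-axis until their projections on that axis are disjoint.
Then add a ball $B_\sigma$ that has the same marked points of these configurations in its interior, and the same ones outside it, as $\Pi_\sigma$.
A sufficiently large ball inside $\Pi_\sigma$, tangent to its boundary at a fixed point, will do.

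In the configuration of the empty word, two balls can meet only if one of their words is a prefix of the other.
So all depths are at most $n$.
The point $z_{\omega,c}$ lies in exactly the balls $B_{\omega|j}$ with $\omega_{j+1}=c$.
Given a coloring, let $\omega_{j+1}$ be the color of $B_{\omega|j}$ for each $j$.
Then all balls containing $z_{\omega,c}$ have color $c$, and the depths of $z_{\omega,1},\dots,z_{\omega,C}$ sum to $n$.
There are at most $C^n+C^{n+1}\le C^{n+2}$ objects, as required.

\emph{Part (c): perfect graphs.}
Put $J=2C+1$, $m=2J$ and $T=MC$.
Take the complete $m$-ary tree of depth $J$.
For each node $v$ of depth $j<J$ and each set $S$ of $J$ children of $v$, create a link $(v,S)$ at $v$ with frame length $Tm^j$.
Links at two nodes conflict if the nodes do not lie on a common path from the root.
In addition, $(v,S)$ conflicts with all links at or below a node of $S$.
There are at most $m^J2^m=2^{O(C\lg C)}$ links.

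Consider the split graph whose clique is the set of children of $v$ and whose independent set is the set of links at $v$, with $(v,S)$ joined to $S$.
The conflict graph at and below $v$ arises from it by substituting, for each child, the graph at and below that child.
Split graphs are perfect, and substitution preserves perfection \cite{lovasz}.
By induction, the conflict graph is perfect.

Choose a uniform path from the root to a leaf.
Activate $(v,S)$ if the path passes through $v$ and continues to a child outside $S$.
The active set is independent, and contains each link of depth $j$ with probability $m^{-j}/2$.
So the load is at most $2/T$.

Fix a schedule that meets the constraints, and a frame of length $T^*=Tm^{J-1}$ with $U$ busy slots.
In a busy slot, the nodes with active links lie on one path from the root.
Call the deepest of them the \emph{end} of the slot.
For each $j<J$ there are $T^*/T$ pairs $(v,F)$, where $v$ has depth $j$ and $F$ is a frame of length $Tm^j$ inside the fixed frame.
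Such a pair \emph{owns} the busy slots of $F$ that end at or below $v$.
Different pairs of the same depth own disjoint sets of slots, so at most $U/J$ of them own more than $J$ slots.

Take a pair $(v,F)$ that owns at most $J$ slots.
Choose $S$ to include every child of $v$ at or below which an owned slot ends.
The link $(v,S)$ is active in some slot of $F$, and the pair owns that slot.
By the choice of $S$ and the conflict rule, the slot must end at $v$.
Thus at least $T^*/T-U/J$ slots end at depth $j$.
Summing over $j$ gives $U\ge JT^*/T-U$.
Hence $U/T^*\ge J/(2T)>1/M$. \hfill$\blacksquare$

\end{document}
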